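# A Tight Approximation Ratio for Single-Sink Network Design with Strict Economies of Scale and Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of routing demands to a single sink when sending $x$ units over an arc $a$ has a concave cost $f_a(x)$. We assume that the cost per unit at least halves whenever the load grows by a fixed factor, and that opposite arcs differ in cost by at most a fixed factor $\kappa$. Let
$$\rho(f)=\sup_{x>0}\ \frac1{f(x)}\int_0^x\frac{f(s)}s\,ds .$$
If $\rho(f_a)$ is at most a constant $\rho$ on every arc, we give a deterministic polynomial-time $(\rho+\varepsilon)$-approximation. No smaller ratio holds for all $\kappa$ unless P = NP: for every concave $f$ and every $\rho'<\rho(f)$, there is a $\kappa$ for which ratio $\rho'$ is NP-hard, even if all arc costs are multiples of $f$.

For Gilbert's cost $x^\alpha$ with fixed $0<\alpha<1$, the threshold is therefore $1/\alpha$. In undirected graphs, the best published ratio was $20.41$; for square-root costs, we obtain $2+\varepsilon$. We also show that the undirected problem is NP-hard to approximate within $1+(1-o(1))(1-\alpha)$ as $\alpha\to1$, which matches $1/\alpha$ to first order. The algorithm is a local search, and its analysis applies a form of core detouring at every scale of load.

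## 1 Introduction

This paper concerns single-sink networks in which capacity is cheaper in bulk. Such networks go back to Gilbert [13]. They are studied as buy-at-bulk networks in computer science (see, e.g., [15, 16, 17, 19]), as concave-cost flows in operations research [8], and as branched transport in the calculus of variations [2].

A typical example is a system of pipes that brings gas from many wells to one plant. A pipe of twice the capacity costs less than twice as much, so it pays to merge flows early, even if this lengthens their routes. The price also depends on the terrain, and pumping uphill costs more than pumping downhill.

We model this as the *single-sink concave flow problem* (SCF). The input is a connected digraph $G=(V,E)$ on $n$ vertices in which every arc $a$ has an opposite arc $\bar a$, a root $r$, and rational demands $d(v)\ge0$ with $d(r)=0$. Every arc has a concave nondecreasing cost function $f_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f_a(0)=0$. A flow $y\in\mathbb R_{\ge0}^E$ is *feasible* if every $v\ne r$ has net outflow $d(v)$. We seek a feasible flow that minimizes
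$$Z(y)=\sum_{a\in E}f_a(y_a),$$
and we denote the minimum by $Z^*$. The *potential* of a flow is
$$\Phi(y)=\sum_{a\in E}F_a(y_a),\qquad\text{where}\quad F_a(x)=\int_0^x\frac{f_a(s)}s\,ds .$$
The functions $f_a$ and $F_a$ are given by value oracles.

Fix constants $\rho\ge1$, $\lambda\ge2$ and $\kappa\ge1$. An instance is *$(\rho,\lambda,\kappa)$-regular* if, for all arcs $a$ and all $x>0$,

- **(A)** $F_a(x)\le\rho f_a(x)$;
- **(B)** $f_a(\lambda x)\le\frac\lambda2 f_a(x)$ (strict economies of scale);
- **(C)** $f_{\bar a}(x)\le\kappa f_a(x)$ (bounded asymmetry).

Undirected graphs correspond to $\kappa=1$. Apart from (C), the functions on different arcs may be unrelated. An instance is *uniform* if $f_a=c_af$ for one function $f$ and lengths $c_a\ge0$. The *Gilbert problem* is the uniform case $f(x)=x^\alpha$ with $0<\alpha<1$. It satisfies (A) and (B) with $\rho=1/\alpha$ and $\lambda=2^{1/(1-\alpha)}$.

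**Our Results.** We give a deterministic $(\rho+\varepsilon)$-approximation for regular instances (Theorem 2). The constants $\lambda$ and $\kappa$ affect only the running time. In outline, the algorithm does the following for a large constant $K$:

1. Maintain a tree that carries all demands to the root.
2. Try all ways of choosing $K$ vertices, withdrawing the same amount of flow from the root path of each, and collecting this flow at one of them through a network of minimum potential.
3. Apply such a move as long as one lowers the potential noticeably.

We then show that the ratio is best possible for each cost function separately. For every concave $f$ and every $\rho'<\rho(f)$, there is a constant $\kappa$ such that uniform instances with cost $f$ and asymmetry $\kappa$ are NP-hard to approximate within $\rho'$ (Theorem 5). For the undirected Gilbert problem, we prove a lower bound that agrees with $1/\alpha$ to first order as $\alpha\to1$ (Theorem 6). Table 1 lists the bounds.

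| Problem | This paper | NP-hard ratio (this paper) | Previous best |
|---|---|---|---|
| Gilbert, undirected | $1/\alpha+\varepsilon$ | $1+(1-o(1))(1-\alpha)$ as $\alpha\to1$ | $20.41$ [15] |
| Gilbert, asymmetry $\kappa$ | $1/\alpha+\varepsilon$ | $1/\alpha-\varepsilon$ for large $\kappa$ | $20.41\,\kappa$ |
| Regular, uniform cost $f$ | $\rho(f)+\varepsilon$ | $\rho(f)-\varepsilon$ for large $\kappa$ | $20.41\,\kappa$ |
| Regular, nonuniform | $\rho+\varepsilon$ | $\rho-\varepsilon$ for large $\kappa,\lambda$ | $O(\kappa\log n)$ [4, 19] |

*Table 1: The last column gives the best published bounds that we know to apply. They do not require (A) or (B). The factor $\kappa$ comes from making the costs symmetric.*

The main tool is a variant of the *core detouring* scheme of Eisenbrand, Grandoni, Rothvoß and Schäfer [7]. They place the clients on a cycle around the core of an optimum solution, and use the symmetry of this cycle to bound the cost of a reassignment. Our optimum has no distinguished core. For each scale $X$, we sample tokens of weight $X$ from the demands and place them on a cycle around the whole optimum tree. We then cut the cycle into blocks of $K$ tokens, each of which defines a move. We call this *block detouring*.

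Up to error terms, the moves of scale $X$ save the cost of the current arcs with load in $[X,KX)$. They pay the potential of the optimum arcs with load in the same range. An arc belongs to $\log_2K$ of these ranges, whereas its error terms form geometric series whose sums do not depend on $K$. The errors therefore become negligible for large $K$.

**Previous and Related Work.** For uniform costs in undirected graphs, Guha, Meyerson and Munagala [16] gave the first constant-factor approximation. Gupta, Kumar and Roughgarden [17] gave a simpler one based on random sampling. Eisenbrand et al. [7] asked whether core detouring leads to significantly better ratios for this problem, and identified the lack of a single core as the obstacle. Grandoni and Rothvoß [15] then used it to reach $20.41$ for splittable and $40.82$ for unsplittable cable installation. Our bound improves on theirs for the Gilbert problem whenever $\alpha\ge1/20$. It does not apply to Steiner tree or rent-or-buy costs, which violate (A).

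For nonuniform costs, Meyerson, Munagala and Plotkin [19] gave an $O(\log n)$-approximation, which Chekuri, Khanna and Naor [4] derandomized. Without restrictions on the concave functions, this problem is $\Omega(\log\log n)$-hard unless NP has slightly superpolynomial algorithms [5], and its natural relaxation has a logarithmic gap [12]. Bounded asymmetry has been studied for multicast trees [20].

Several of our ingredients come from earlier work. The function $\Phi$ is the continuous form of Rosenthal's potential [22]. Anshelevich et al. [1] bound the price of stability of network design games by comparing this potential with the cost. Minimizing $\Phi$ is itself an instance of SCF, so their argument gives no efficient algorithm. Gupta, Lee and Li [18] use Rosenthal's potential in a local search for set cover, and Traub and Zenklusen [23] use a related potential for Steiner tree. Collecting demand at a random member of a group, so that expected loads are preserved, is an idea from [16, 17, 19]. Treating a concave cost one power of two at a time appears in [14].

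Our lower bounds use Feige's set systems [9] in the form given by Feige, Lovász and Tetali [10]. The way we use them follows the hardness proof of Cardinal, Fiorini and Joret [3] for minimum entropy set cover.

**Organization of Paper.** Section 2 analyzes the random game behind block detouring. Section 3 treats tree flows and instances with a constant number of tokens. Section 4 contains the algorithm, its analysis and the lower bounds. Section 5 gives two applications, and Section 6 lists open questions.

## 2 Block Connection Games

We first record some properties of the potential of a regular instance. Since $F_a'(x)=f_a(x)/x$ is nonincreasing, $F_a$ is concave, nondecreasing and subadditive, and
$$f_a\le F_a\le\rho f_a .$$
Integration shows that (B) and (C) also hold for the functions $F_a$. All our error terms have the form
$$R_a(x,X)=F_a(X)\cdot\min\{1,x/X\},$$
which is concave in $x$.

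By a *tree* we mean a spanning arborescence directed towards its root. A vertex is *below* a tree arc if its path to the root uses that arc.

The *block connection game* is played on a tree $T$. Its parameters are an integer $K\ge2$ and a weight $X>0$, and we put $Y=KX$. Tokens of weight $X$ lie on the vertices, and their total number is a multiple of $K$. The game proceeds as follows:

1. List the tokens in a depth-first order of $T$, keeping the tokens of each vertex together. Close the list into a cycle.
2. Cut the cycle into *blocks* of $K$ consecutive tokens, choosing one of the $K$ offsets uniformly at random.
3. In each block, choose a token uniformly at random as the *center*. Every token of the block sends $X$ units to the center along the path that joins them in $T$, using opposite arcs where the path descends.

Each block pays the potential of its own flow. Different blocks do not share costs.

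**Theorem 1.** *Let $e$ be an arc of $T$ in a regular instance, and let $z$ be the total weight of the tokens below $e$. The expected total payment on $e$ and $\bar e$ is at most*
$$F_e(\min\{z,Y\})+2\kappa R_e(z,Y).$$

*Proof.* The $t=z/X$ tokens below $e$ form an interval of the cycle. Consider a block with $s$ tokens in this interval. If $s\in\{0,K\}$, the block uses neither $e$ nor $\bar e$. Otherwise we call it *mixed*. With probability $s/K$, the center of a mixed block is below $e$, and the block pays $F_{\bar e}((K-s)X)\le\kappa F_e(Y)$. With the remaining probability it pays $F_e(sX)$.

A mixed block contains two consecutive tokens of which exactly one is in the interval. Hence at most two blocks are mixed. If $t\ge K$, they pay at most $2\kappa F_e(Y)=2\kappa R_e(z,Y)$.

Now let $t<K$. The expected payment on $\bar e$ is at most $(t/K)\kappa F_e(Y)$. A cut falls inside the interval with probability at most $t/K$. If none does, the payment on $e$ is at most $F_e(z)$. Otherwise it is at most $2F_e(z)\le F_e(z)+F_e(Y)$. The expected total is thus at most $F_e(z)+(\kappa+1)(t/K)F_e(Y)$. The claim follows from $t/K=z/Y$ and $\kappa\ge1$. ∎

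In our application the tokens are themselves random. We write $[\,\cdot\,]$ for the indicator of a condition.

**Corollary 1.** *Suppose that the tokens are placed at random, and that their expected weight below $e$ is $x$. Then the expected total payment on $e$ and $\bar e$ is at most*
$$[X\le x<Y]\,F_e(x)+R_e(x,X)+(2\kappa+1)R_e(x,Y).$$

*Proof.* Jensen's inequality gives $\mathbf E[R_e(z,Y)]\le R_e(x,Y)$. It remains to bound $\mu=\mathbf E[F_e(\min\{z,Y\})]$.

- If $x\ge Y$, then $\mu\le F_e(Y)=R_e(x,Y)$.
- If $X\le x<Y$, then $\mu\le F_e(x)$ by Jensen's inequality.
- If $x<X$, we use that $z$ is an integer multiple of $X$. Subadditivity gives $F_e(z)\le(z/X)F_e(X)$, so $\mu\le(x/X)F_e(X)=R_e(x,X)$. ∎

## 3 Exact Solutions for a Constant Number of Tokens

This section recalls two standard facts (see [6, 8]). The *tree flow* of a tree with root $r$ sends every demand along its path to $r$.

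**Lemma 1.** *Every feasible flow $y$ can be converted in polynomial time into a tree flow $y'$ with $\Phi(y')\le\Phi(y)$. Both $\Phi$ and $Z$ attain their minima at tree flows.*

*Proof.* Give each arc in the support of $y$ the length $F_a'(y_a)$. Let $y'$ route all demands along a shortest-path arborescence in this support, completed to a spanning one by arcs of load zero. Then $y'$ minimizes the resulting linear cost among the feasible flows on the support. By concavity,
$$\Phi(y')\le\Phi(y)+\sum_{a:\,y_a>0}F_a'(y_a)(y'_a-y_a)\le\Phi(y).$$
The same argument applies to $Z$, with supergradients of the $f_a$ as lengths. Finally, there are only finitely many trees. ∎

Let $S$ be a multiset of $K$ vertices, which we view as tokens, and let $c\in S$. Let $N(X,S,c)$ be a flow of minimum potential that sends $X$ units from every token of $S$ to $c$. If all tokens lie at $c$, we take the zero flow.

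**Lemma 2.** *The flow $N(X,S,c)$ can be computed in time $2^{O(K)}n^{O(1)}$.*

*Proof.* Let $\ell_j$ be the shortest-path distance for the arc lengths $F_a(jX)$. For a single token at $u$, put $W(\{u\},v)=\ell_1(u,v)$. For a set $Q$ of at least two tokens, put
$$W(Q,v)=\min_{w\in V,\ \emptyset\ne Q'\subsetneq Q}\big(W(Q',w)+W(Q\setminus Q',w)+\ell_{|Q|}(w,v)\big).$$
By subadditivity, the recursion yields a flow from $Q$ to $v$ of potential at most $W(Q,v)$.

Conversely, Lemma 1 shows that some optimum flow from $Q$ to $v$ lies on a tree rooted at $v$. Let $w$ be the lowest common ancestor of the tokens. Every arc between $w$ and $v$ carries $|Q|X$ units. Moreover, $Q$ splits into two nonempty parts that reach $w$ on disjoint sets of arcs. By induction, $W(Q,v)$ is at most the optimum potential. ∎

## 4 Single-Sink Concave Flow

Let $D>0$ be the total demand and $d_{\min}$ the smallest positive demand. Every positive load of a tree flow lies in $[d_{\min},D]$.

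### 4.1 Local Search

Fix a regular instance and $\varepsilon\in(0,1]$. Put
$$\Gamma=2\rho+2\lceil\log_2\lambda\rceil,\qquad k=\lceil12\kappa\rho\Gamma/\varepsilon\rceil,\qquad K=2^k .$$
A *scale* is a number $X=2^i$ with $i\in\mathbb Z$ and $d_{\min}/K<X\le D$. The number $L$ of scales is polynomial in the input size. Put $\tau=1/(nL)$.

Let $y$ be the flow of a tree $T$, and let $P_v$ be the incidence vector of the path from $v$ to $r$ in $T$. A *move* consists of a scale $X$, a multiset $S$ of $K$ vertices, and a center $c\in S$. To apply it, we first form
$$y'=y-X\sum_{v\in S}P_v+KX\cdot P_c. \tag{1}$$
We replace each negative entry $y'_a$ by a flow of $-y'_a$ on $\bar a$. Then we add $N(X,S,c)$. The result is feasible, because $N(X,S,c)$ cancels the changes that (1) makes to the net outflows.

Algorithm `localSCF` is the following:

1. Route each demand $d(v)$ along a shortest path to $r$ for the arc lengths $F_a(d(v))$. Convert the sum of these flows into a tree flow $y$ by Lemma 1.
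2. While some move yields a flow of potential less than $(1-\tau)\Phi(y)$, apply it. Convert the result into a new tree flow $y$ by Lemma 1.
3. Output $y$.

**Lemma 3.** *For fixed $\rho,\lambda,\kappa$ and $\varepsilon$, `localSCF` runs in polynomial time.*

*Proof.* Let $x$ be a tree flow of minimum potential. Every arc on the path of $v$ in this tree has load at least $d(v)$. Hence each path flow in Step 1 has potential at most $\Phi(x)$, and the initial potential is at most $n\Phi(x)$. Step 2 is therefore executed at most $\tau^{-1}\ln n$ times. There are at most $LKn^K$ moves, and each can be evaluated by Lemma 2. ∎

The next lemma bounds the sum of the error terms over all scales.

**Lemma 4.** *For every arc $a$ and every $x\ge0$, we have $\sum_{i\in\mathbb Z}R_a(x,2^i)\le\Gamma F_a(x)$.*

*Proof.* We may assume that $x>0$ and $f_a\not\equiv0$. By (A), $(\ln F_a)'(s)\ge1/(\rho s)$. Hence $F_a(2^{-j}x)\le2^{-j/\rho}F_a(x)$ for $j\ge0$. The terms with $2^i\le x$ therefore sum to at most
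$$\frac{F_a(x)}{1-2^{-1/\rho}}\le2\rho F_a(x),$$
where we used $1-2^{-s}\ge s/2$ for $s\in[0,1]$.

For $2^i>x$, the term equals $x\,F_a(2^i)/2^i$. The ratio $F_a(s)/s$ is nonincreasing. By (B), it at least halves when $s$ is multiplied by $2^{\lceil\log_2\lambda\rceil}$. These terms thus sum to at most $2\lceil\log_2\lambda\rceil F_a(x)$. ∎

**Block Detouring Scheme.** Let $y$ be the output of the algorithm and $T$ its tree. Let $x$ be a tree flow of minimum potential and $T^*$ its tree. For each scale $X$, with $Y=KX$, we construct a random family of moves. The construction is used only in the analysis.

We first sample tokens using $T$. Arrange the demands as consecutive half-open intervals that fill $[0,D)$, in a depth-first order of $T$. Choose $\xi\in[0,X)$ uniformly at random. For each of the points $\xi,\xi+X,\xi+2X,\dots$ in $[0,D)$, put a token on the vertex whose interval contains it. Then add fewer than $K$ tokens at $r$ to make their number a multiple of $K$. The sample has two properties:

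- **(P1)** Every $v\ne r$ receives $d(v)/X$ tokens in expectation.
- **(P2)** For every $a\in T$, the number $n_a$ of tokens below $a$ satisfies $n_a\le\lceil y_a/X\rceil$ and $\mathbf E[n_a]=y_a/X$.

Property (P2) holds because the demands below $a$ form one interval of length $y_a$.

We now play the block connection game on $T^*$ with these tokens. Each block $B$, with its center $c_B$, defines a move $(X,B,c_B)$. We consider each of these moves separately, applied to the same flow $y$. Let $y^B$ be the vector (1) for this move, and let $N_B=N(X,B,c_B)$.

For $a\in T$, put $\varphi_a(w)=F_a(w)$ if $w\ge0$, and $\varphi_a(w)=F_{\bar a}(-w)$ if $w<0$. By subadditivity, the move of $B$ yields a flow of potential at most $\Phi(y)+\Delta_B$, where
$$\Delta_B=\Phi(N_B)+\sum_{a\in T}\big(\varphi_a(y^B_a)-F_a(y_a)\big). \tag{2}$$
The next two lemmas bound the two parts of (2).

**Lemma 5.** *The flows $N_B$ satisfy*
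$$\mathbf E\Big[\sum_B\Phi(N_B)\Big]\le\sum_{e\in T^*}\Big([X\le x_e<Y]\,F_e(x_e)+R_e(x_e,X)+(2\kappa+1)R_e(x_e,Y)\Big).$$

*Proof.* The flow of block $B$ in the game is a candidate for $N_B$, so $B$ pays at least $\Phi(N_B)$. By (P1), the expected weight below an arc $e$ of $T^*$ is $x_e$. Now apply Corollary 1. ∎

**Lemma 6.** *Every arc $a\in T$ satisfies*
$$\mathbf E\Big[\sum_B\big(\varphi_a(y^B_a)-F_a(y_a)\big)\Big]\le-[X\le y_a<Y]\,f_a(y_a)+(\kappa+1)R_a(y_a,X)+R_a(y_a,Y).$$

*Proof.* We drop the index $a$ from $y,f,F,R$ and $\varphi$. Let $s_B$ be the number of tokens of $B$ below $a$ in $T$, so that $\sum_Bs_B=n_a$. Let $I_B$ indicate that $c_B$ is below $a$. Then
$$y^B=y-s_BX+I_BY .$$
Given the tokens and the blocks, $I_B=1$ with probability $s_B/K$. Hence $y^B$ has conditional expectation $y$.

If $y\ge Y$, then $y^B\ge0$ always holds. By Jensen's inequality, every term has conditional expectation at most zero, and we are done.

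Assume now that $y<Y$. For every $w\ge-Y$, monotonicity and subadditivity give $\varphi(w+Y)\le\varphi(w)+F(Y)$. Also, $\mathbf E[\sum_BI_B]=\mathbf E[n_a]/K=y/Y$. The centers therefore contribute at most $(y/Y)F(Y)=R(y,Y)$. It remains to bound the expectation of
$$H=\sum_B\big(\varphi(y-s_BX)-F(y)\big).$$

*Case $y<X$.* By (P2), $n_a=1$ with probability $y/X$, and $n_a=0$ otherwise. If $n_a=0$, then $H=0$. If $n_a=1$, then $H\le\varphi(y-X)\le\kappa F(X)$. Thus $\mathbf E[H]\le\kappa R(y,X)$.

*Case $X\le y<Y$.* If $s_BX\le y$, concavity gives
$$\varphi(y-s_BX)-F(y)\le-s_BX\,\frac{f(y)}y .$$
If $s_BX>y$, then (P2) forces $s_B=n_a=\lceil y/X\rceil$. So at most one block is of this kind, and it has $s_BX<y+X$. Since $f(y)/y\le f(X)/X$, this block satisfies $s_BXf(y)/y\le f(y)+F(X)$. Therefore
$$\varphi(y-s_BX)-F(y)\le\kappa F(X)-f(y)\le-s_BX\,\frac{f(y)}y+(\kappa+1)F(X).$$
Summing over the blocks gives $H\le-n_aXf(y)/y+(\kappa+1)F(X)$. By (P2), and since $F(X)=R(y,X)$, we get $\mathbf E[H]\le-f(y)+(\kappa+1)R(y,X)$. ∎

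We now sum these bounds over all scales.

**Theorem 2.** *Fix $\rho,\lambda,\kappa$ and $\varepsilon\in(0,1]$. On $(\rho,\lambda,\kappa)$-regular instances, `localSCF` is a deterministic polynomial-time algorithm whose output $y$ satisfies*
$$Z(y)\le(1+\varepsilon)\min_{x\text{ feasible}}\Phi(x)\le(1+\varepsilon)\rho Z^* .$$

*Proof.* Since the algorithm has stopped, every block satisfies $\Delta_B\ge-\tau\Phi(y)$. If all tokens of a block lie on one vertex, then $\Delta_B=0$. At most $n$ pairs of consecutive tokens on the cycle lie on different vertices, so there are at most $n$ other blocks. Summing over the $L$ scales, we obtain for every random outcome
$$\sum_X\sum_B\Delta_B\ge-Ln\tau\,\Phi(y)=-\Phi(y).$$

For every load $w\in[d_{\min},D]$, exactly $k$ scales satisfy $X\le w<KX$. Lemmas 4, 5 and 6 therefore give
$$\mathbf E\Big[\sum_X\sum_B\Delta_B\Big]\le k\,\Phi(x)+(2\kappa+2)\Gamma\,\Phi(x)-k\,Z(y)+(\kappa+2)\Gamma\,\Phi(y).$$
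Both $(2\kappa+2)\Gamma$ and $1+(\kappa+2)\Gamma$ are at most $4\kappa\Gamma$. Combining the two inequalities with $\Phi(y)\le\rho Z(y)$ yields
$$(k-4\kappa\rho\Gamma)\,Z(y)\le(k+4\kappa\Gamma)\,\Phi(x).$$
By the choice of $k$,
$$Z(y)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\Phi(x)\le(1+\varepsilon)\Phi(x).$$
By (A), the minimum potential is at most $\rho Z^*$. Lemma 3 bounds the running time. ∎

For the Gilbert problem, $\Phi=Z/\alpha$. In this case the algorithm is a local search on the cost itself.

**Corollary 2.** *For all fixed $\alpha\in(0,1)$, $\kappa\ge1$ and $\varepsilon>0$, the Gilbert problem with asymmetry at most $\kappa$ has a deterministic $(1/\alpha+\varepsilon)$-approximation algorithm.*

We have treated function values as exact. Values with a relative error $\delta$ much smaller than $\varepsilon\tau$ suffice. Lemmas 1 and 2 then lose a factor $1+O(\delta)$, every iteration still gains a factor $1-\tau/2$, and at termination $\Delta_B\ge-2\tau\Phi(y)$. This changes only the constant in the definition of $k$.

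### 4.2 Refinements

The hypotheses of Theorem 2 can be weakened in two ways.

**(a) Restricted range of loads.** Suppose that (C) holds and that, for fixed $0<\alpha\le\beta<1$, each $f_a(x)/x^\alpha$ is nondecreasing and each $f_a(x)/x^\beta$ is nonincreasing on $[d_{\min},D]$. Redefine $f_a(x)$ as $f_a(d_{\min})(x/d_{\min})^\beta$ below this interval, and as $f_a(D)(x/D)^\alpha$ above it.

The slope does not increase at either junction, so the new functions are concave. They have the two monotonicity properties on all of $(0,\infty)$. Hence the new instance is $(1/\alpha,\,2^{1/(1-\beta)},\,\kappa)$-regular. No tree flow changes its cost, so we obtain ratio $1/\alpha+\varepsilon$ for the original instance.

**(b) Asymmetry on average.** Condition (C) is needed only for the optimum solution, and only in total.

**Theorem 3.** *Fix $\rho,\lambda,\kappa$ and $\varepsilon>0$. There is a deterministic $(\rho+\varepsilon)$-approximation algorithm for instances that satisfy (A) and (B) and have an optimum flow $x$ with $\sum_af_{\bar a}(x_a)\le\kappa Z^*$.*

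*Proof.* Assume $\varepsilon\le1$ and let $\delta=\varepsilon/\kappa$. The functions $f_a+\delta f_{\bar a}$ define a $(\rho,\lambda,1/\delta)$-regular instance. In it, $x$ costs at most $(1+\varepsilon)Z^*$, and no flow costs less than before. Theorem 2 gives a flow of cost at most $(1+\varepsilon)^2\rho Z^*$. Now rescale $\varepsilon$. ∎

### 4.3 Hardness

We use the following form of Feige's theorem [9, 10]. The constant bounds on sizes and frequencies matter here, so we derive this form from label cover in the Appendix.

**Theorem 4.** *For every $\eta\in(0,1)$ there is a constant $b\ge2$ with the following property. Consider set systems on $N$ elements in which all sets have the same size $q\le b$, and every element lies in at least one and at most $b$ sets. Put $t=N/q$. It is NP-hard to distinguish between:*

- *(Yes) Some $t$ sets partition the elements.*
- *(No) For every $i$, any $i$ sets cover at most $(1-e^{-i/t}+\eta)N$ elements.*

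An *assignment* maps every element to a set that contains it. Let $u_S\in[0,1]$ be the number of elements assigned to $S$, divided by $q$. Then $\sum_Su_S=t$.

**Lemma 7.** *Let $g:[0,1]\to\mathbb R_{\ge0}$ be concave with $g(0)=0$, and let $c<\int_0^1g(u)\,du/u$. If $\eta$ is small enough, then every assignment in a No instance satisfies $\sum_Sg(u_S)\ge ct$.*

*Proof.* Fix $\theta\in(0,1)$, and let $i$ be the number of sets with $u_S>\theta$. The values $u_S$ of the other sets sum to at least $t(e^{-i/t}-\eta)$. The function $e^{-s}+\theta s$ is minimized at $s=\ln(1/\theta)$. Hence
$$\frac1t\sum_S\min\{u_S,\theta\}\ \ge\ e^{-i/t}+\theta\,\frac it-\eta\ \ge\ \theta+\theta\ln\frac1\theta-\eta\ =\ \int_0^1\frac{\min\{u,\theta\}}u\,du-\eta .$$
For $\theta=1$, the left-hand side and the integral both equal $1$.

Let $g_m\le g$ be the piecewise linear interpolant of $g$ at the multiples of $1/m$. By monotone convergence, $\int_0^1g_m(u)\,du/u>c$ for some power of two $m$. By concavity, $g_m(u)=\sum_{j=1}^mw_j\min\{u,j/m\}$ with $w_j\ge0$ for $j<m$. Therefore
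$$\frac1t\sum_Sg(u_S)\ge\int_0^1\frac{g_m(u)}u\,du-\eta\sum_{j<m}w_j ,$$
which is at least $c$ for small $\eta$. ∎

Both reductions use the same graph. It has a vertex for every element, a vertex for every set, and a root. Each set is adjacent to its elements and to the root.

**Theorem 5.** *Let $f\not\equiv0$ be concave and nondecreasing with $f(0)=0$, and let $1\le\rho'<\rho(f)$. There is a constant $\kappa$ such that SCF is NP-hard to approximate within $\rho'$ on instances with $f_a=c_af$ and $c_{\bar a}\le\kappa c_a$ for all arcs $a$.*

*Proof.* Choose a rational $x_0>0$ and a number $c$ with
$$\rho'<c<\frac1{f(x_0)}\int_0^{x_0}\frac{f(s)}s\,ds .$$
Lemma 7, applied to $g(u)=f(ux_0)/f(x_0)$, fixes $\eta$. Theorem 4 then fixes $b$. Choose an integer $\kappa$ with $\rho'(1+b/\kappa)<c$.

Give every element demand $x_0/q$. Arcs from elements to sets have length $1/\kappa$, and all other arcs have length $1$.

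In a Yes instance, routing through the partition costs
$$tf(x_0)+\frac N\kappa f(x_0/q)\le(1+b/\kappa)\,tf(x_0).$$

In a No instance, consider an optimum tree flow. The parent of each element is a set that contains it, and this defines an assignment. The tree arc leaving a set $S$ has length $1$ and load at least $u_Sx_0$. By Lemma 7, the cost is at least $\sum_Sf(u_Sx_0)\ge c\,tf(x_0)$. The ratio between the two cases exceeds $\rho'$. ∎

In an undirected graph, flow can pass from one set to another through a common element. When $\alpha$ is close to $1$, we can make such detours unprofitable.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is an $\alpha_0<1$ such that, for every fixed $\alpha\in[\alpha_0,1)$, the undirected Gilbert problem with unit demands is NP-hard to approximate within $1+(1-\varepsilon)(1-\alpha)$.*

*Proof.* We may assume that $\varepsilon$ is rational. Apply Lemma 7 with $g(u)=u\ln(1/u)$, for which the integral equals $1$, and with $c=1-\varepsilon/4$. This fixes $\eta$ and $b$. Put
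$$\theta=\varepsilon/4,\qquad m=\lceil16/\theta\rceil,\qquad\Lambda_0=2b^m,\qquad\Lambda=b\Lambda_0 .$$
Choose $\alpha_0$ so that $\gamma=1-\alpha$ satisfies $\Lambda^\gamma\le1+\theta/\Lambda\le2$ whenever $\alpha\ge\alpha_0$.

Every element has demand $1$. Edges between elements and sets have length $\theta$, and edges at the root have length $1$. Call a flow *direct* if every element sends its demand through a single set to the root.

*Some optimum flow is direct.* Take an optimum tree flow. A *branch* is the subtree of a child of the root, together with its edge to the root. Consider a branch with $p$ elements, one of which is not a child of the top set. We show that this branch costs at least $(1+\theta)p$.

Suppose first that $p\le\Lambda$. Every edge of the branch costs at least $\Lambda^{-\gamma}$ per unit of length and load. All paths of elements have length at least $1+\theta$, and one has length at least $1+3\theta$. The cost is thus at least
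$$\Lambda^{-\gamma}\big((1+\theta)p+2\theta\big)\ge(1+\theta)p,$$
because $(\Lambda^\gamma-1)(1+\theta)p\le2\theta$.

Suppose next that $p>\Lambda$. Repeatedly cut from the branch an inclusion-minimal subtree with at least $\Lambda_0$ elements. Every vertex has at most $b$ children, so each piece has at most $1+b(\Lambda_0-1)\le\Lambda$ elements. In the end, fewer than $\Lambda_0\le p/2$ elements remain.

Consider a piece with $w$ elements. Fewer than $b^m\le w/2$ of its vertices are less than $m$ edges away from its top. Counting only the load of its own elements, the edges of the piece cost at least $\Lambda^{-\gamma}\theta mw/2\ge4w$. The pieces are edge-disjoint, so the branch costs at least $2p\ge(1+\theta)p$.

Now delete every such branch, and send each of its elements through an arbitrary adjacent set to the root. By subadditivity, this adds at most $1+\theta$ per element. The resulting flow is direct and still optimum.

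*The gap.* A direct flow corresponds to an assignment, and it costs $\theta N+q^\alpha\sum_Su_S^\alpha$. In a Yes instance, the optimum is therefore at most $tq^\alpha(\theta q^\gamma+1)$.

For a No instance, we use $u^\alpha=ue^{\gamma\ln(1/u)}\ge u+\gamma g(u)$. By Lemma 7, the optimum is at least $tq^\alpha(\theta q^\gamma+1+\gamma c)$. Since $q^\gamma\le2$, the ratio between the two cases is at least
$$1+\gamma\,\frac{1-\varepsilon/4}{1+\varepsilon/2}>1+(1-\varepsilon)\gamma .\qquad∎$$

## 5 Extensions

Two other problems reduce to SCF without loss. In both, $\rho,\lambda,\kappa$ and $\varepsilon$ are fixed.

### 5.1 Facility Location with Concave Opening Costs

Here there is no root. Demands may be routed to any of several facilities, and facility $i$ charges a concave nondecreasing cost $o_i(x)$ for serving $x$ units, with $o_i(0)=0$.

**Corollary 3.** *If the arc costs satisfy (A)–(C) and the functions $o_i$ satisfy (A) and (B), then this problem has a deterministic $(\rho+\varepsilon)$-approximation algorithm.*

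*Proof.* Add a root $r$, and join it to each facility $i$ by two opposite arcs with cost function $o_i$. The new instance is regular, and every solution of the original problem gives a feasible flow of the same cost. Theorem 2 returns a tree flow. Such a flow uses no arc leaving $r$, so it is a solution of the original problem. ∎

Fixed opening costs violate (A). For them, Zhao and Xiao [24] give a $(174+\varepsilon)$-approximation in uniform undirected networks.

### 5.2 Virtual Private Networks with Concave Costs

In the symmetric virtual private network problem, the terminals of an undirected graph have traffic bounds $d(v)$. One chooses a path for each pair of terminals, and capacities $z_e$ that support every symmetric traffic matrix within these bounds. The cost is $\sum_ec_ef(z_e)$, where $f$ is concave and nondecreasing with $f(0)=0$. Fiorini, Oriolo, Sanità and Theis [11] proved that some optimum solution is supported on a tree. They used this to reduce the problem to single-sink routing, as follows.

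**Corollary 4.** *If $f$ satisfies (A) and (B), then this problem has a deterministic $(\rho+\varepsilon)$-approximation algorithm.*

*Proof.* A tree edge with a total bound of $w$ on one side needs capacity $\min\{w,D-w\}$. For any root, this is at most the load of the edge in the tree flow with demands $d$. If the root is a weighted median of the tree, equality holds on all edges. It therefore suffices to run `localSCF` for every root and to return the best tree. ∎

## 6 Conclusions

Under strict economies of scale and bounded asymmetry, local search finds a single-sink network whose cost is at most $1+\varepsilon$ times the minimum potential. The resulting ratio $\rho(f)$ is the best one that holds for every constant asymmetry, unless P = NP.

Three questions remain open. First, we do not know the threshold of the undirected Gilbert problem for a fixed $\alpha$. It is smaller than $1/\alpha$ when $\alpha$ is small, by the constant-factor algorithms for uniform costs. Second, our running time is $n^{K+O(1)}$ times a polynomial in the input size, with $K$ exponential in $1/\varepsilon$. It would be useful to reach the same ratio with an exponent independent of $\varepsilon$. Third, rent-or-buy costs have long linear and long flat pieces, and both kinds defeat Lemma 4. Another potential might extend block detouring to them.

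## References

1. E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM J. Comput.* 38(4), 2008.
2. M. Bernot, V. Caselles, J.-M. Morel. *Optimal Transportation Networks: Models and Theory.* Springer, 2009.
3. J. Cardinal, S. Fiorini, G. Joret. Tight results on minimum entropy set cover. *Algorithmica* 51(1), 2008.
4. C. Chekuri, S. Khanna, J. Naor. A deterministic algorithm for the cost-distance problem. *SODA*, 2001.
5. J. Chuzhoy, A. Gupta, J. Naor, A. Sinha. On the approximability of some network design problems. *ACM Trans. Algorithms* 4(2), 2008.
6. S. E. Dreyfus, R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.
7. F. Eisenbrand, F. Grandoni, T. Rothvoß, G. Schäfer. Approximating connected facility location problems via random facility sampling and core detouring. *SODA*, 2008.
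8. R. E. Erickson, C. L. Monma, A. F. Veinott. Send-and-split method for minimum-concave-cost network flows. *Math. Oper. Res.* 12(4), 1987.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.
10. U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica* 40(4), 2004.
11. S. Fiorini, G. Oriolo, L. Sanità, D. O. Theis. The VPN problem with concave costs. *SIAM J. Discrete Math.* 24(3), 2010.
12. I. Gholami, M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.
13. E. N. Gilbert. Minimum cost communication networks. *Bell System Tech. J.* 46, 1967.
14. A. Goel, D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *Algorithmica* 43, 2005.
15. F. Grandoni, T. Rothvoß. Network design via core detouring for problems without a core. *ICALP*, 2010.
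16. S. Guha, A. Meyerson, K. Munagala. A constant factor approximation for the single sink edge installation problem. *SIAM J. Comput.* 38(6), 2009.
17. A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC*, 2003.
18. A. Gupta, E. Lee, J. Li. A local search-based approach for set covering. *SOSA*, 2023.
19. A. Meyerson, K. Munagala, S. Plotkin. Cost-distance: two metric network design. *SIAM J. Comput.* 38(4), 2008.
20. S. Ramanathan. Multicast tree generation in networks with asymmetric links. *IEEE/ACM Trans. Networking* 4(4), 1996.
21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.
22. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.
23. V. Traub, R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. *SODA*, 2022.
24. J. Zhao, M. Xiao. Constant-factor approximations for capacitated-cable facility location with multiple cable types. arXiv:2612.12877, 2026.

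## Appendix

*Proof of Theorem 4.* The construction is essentially that of Feige [9]. A label cover instance consists of a simple biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for every edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to the label of $w$.

For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can. This holds with degrees and alphabet sizes bounded in terms of $\delta$. It follows by applying parallel repetition [21] to the clause–variable game of 3SAT-5 [9].

Let $s_0=\ln(1/\eta)$. Choose $h\ge2$ such that $(1-1/h)^{hs}\ge e^{-s}-\eta/3$ for all $s\in[0,s_0]$. Put $M=\lceil3hs_0/\eta\rceil$ and $\delta=\eta/(3h^2M^2)$.

The elements are the tuples $(w,u_1,\dots,u_h,z)$, where $w\in W$, each $u_j$ is a neighbor of $w$, and $z:\Sigma_W\to\{1,\dots,h\}$. There is a set $S_{u,\sigma}$ for each $u\in U$ and $\sigma\in\Sigma_U$. It contains the elements for which $w$ is adjacent to $u$ and the index $j=z(\pi_{uw}(\sigma))$ satisfies $u_j=u$.

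By biregularity, a uniformly random element lies in a given set with probability $1/|U|$. So all sets have size $q=N/|U|$, and $t=|U|$. The size $q$ is bounded in terms of $h$, the degrees and the alphabets. Each element lies in at most $h|\Sigma_U|$ sets.

If some labeling satisfies all edges, take the $t$ sets given by the labels of $U$. An element is covered by the set of $u_j$, where $j$ is the value of $z$ at the label of $w$. These $t$ sets of size $N/t$ thus form a partition. In particular, a system with an element in no set can be rejected at once.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied. Choose any $i$ sets and put $s=i/t$. We may assume $s\le s_0$, since otherwise the claimed bound is at least $N$. Let $L_u$ be the set of labels $\sigma$ for which $S_{u,\sigma}$ was chosen.

For a uniformly random element, each $u_j$ is uniform on $U$, so $\mathbf E|L_{u_j}|=s$. Put $Q_j=\pi_{u_jw}(L_{u_j})$. The element is covered exactly when $z(\omega)=j$ for some $j$ and some $\omega\in Q_j$. Say that a *collision* occurs if $Q_j\cap Q_{j'}\ne\emptyset$ for some $j\ne j'$. Given $w,u_1,\dots,u_h$ without a collision, the element is uncovered with probability
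$$(1-1/h)^{\sum_j|Q_j|}\ge(1-1/h)^{\sum_j|L_{u_j}|}.$$
By Jensen's inequality, the uncovered fraction is at least $(1-1/h)^{hs}-\Pr[\text{collision}]$.

By Markov's inequality, some $|L_{u_j}|$ exceeds $M$ with probability at most $hs_0/M\le\eta/3$. Let $p$ be the probability that $|L_{u_1}|,|L_{u_2}|\le M$ and $Q_1\cap Q_2\ne\emptyset$. Give each $u$ a random label from $L_u$. Give each $w$ the projection of a random label from the list of a random neighbor. Use arbitrary labels where a list is empty. This labeling satisfies at least a $p/M^2$ fraction of the edges in expectation, so $p\le M^2\delta$.

Hence $\Pr[\text{collision}]\le\eta/3+h^2M^2\delta=2\eta/3$. At least an $e^{-s}-\eta$ fraction of the elements is therefore uncovered. ∎
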